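\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[hidelinks]{hyperref}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\faces}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\prob}[3]{\begin{description}
\item[Name:] #1 \item[Given:] #2 \item[Question:] #3 \end{description}}

\begin{document}
\sloppy

\title{Selecting Voting Locations: Hardness with Two Choices per Voter and a $2^{O(\sqrt m)}$ Algorithm for Minor-Free Road Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In polling place control, an election chair opens at least $k$ of $m$ possible polling places, and a voter takes part only if an open place is close enough. Fitzsimmons and Lev proved this problem \np-complete for two-candidate plurality elections in the plane when every voter can reach at most three places, and asked what happens with two. We show that it is \np-complete with two, even when $k=1$ and all voters have the same distance-bound. Hence the number of open places cannot be approximated within any factor unless $\p=\np$. We then solve the problem, for any fixed number of candidates, in time $2^{O(\sqrt m)}$ times a polynomial on every road network that excludes a fixed minor. This includes the Euclidean plane, and the exponent does not depend on the size of the network or on how many places a voter can reach. Under the Exponential Time Hypothesis the bound is optimal, three dimensions require exponential time, and we obtain a classification of two-candidate plurality control over all minor-closed classes of networks.
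\end{abstract}

\section{Introduction}

Casting a ballot usually begins with a journey, and some voters stay home when the journey is too long. Whoever decides which polling places are open therefore helps decide who votes. \citet{FL} turned this into a control problem. Voters and possible polling places lie in a metric space, each voter has a distance-bound, and the chair must open at least $k$ places so as to obtain a desired outcome. Their main theorem says that, with two candidates, the problem is \np-complete in the plane, although it is easy on the line.

That theorem raises two questions.
\begin{enumerate}
\item How much choice must the voters have for control to be hard? In the known construction a voter can reach up to three places, and with one place the problem is in \p. Fitzsimmons and Lev left the case of two open.
\item How hard is the problem, and which feature of the geography is responsible? People travel along roads, and a road network with bridges and tunnels need not be Euclidean or even planar.
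\end{enumerate}

Let $m$ be the number of possible polling places and $n$ the length of the input. For two-candidate plurality elections in the plane, we show that \textbf{two reachable places per voter suffice for \np-completeness}, even with a common distance-bound and $k=1$ (Theorem~\ref{thm:hard}). It follows that \textbf{the two-party problem is inapproximable} unless $\p=\np$. This was previously known for an unbounded number of candidates.

Most of the paper concerns the second question. We give \textbf{an algorithm with running time $2^{O(\sqrt m)}n^{O(1)}$ for road networks that exclude a fixed minor} and any fixed number of candidates (Theorems~\ref{thm:alg} and~\ref{thm:multi}). Assuming the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor, and \textbf{each minor-closed class of networks has one of three complexities} for two-candidate plurality: polynomial, $2^{\Theta(\sqrt m)}$, or $2^{\Theta(m)}$ (Theorem~\ref{thm:class}). The algorithms and reductions do not depend on ETH.

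The difficulty for an algorithm is that closing a place sends its voters elsewhere, so which places interact depends on the unknown solution. We can guess $O(\sqrt m)$ open places that cut the solution in half, but naming each takes $\log m$ bits. We show that every place can rank the others in advance so that, in every solution, nearly all neighbors have small rank, apart from those involving a few exceptional places. A suitable cut can then be described with $O(\sqrt m)$ bits in total.

\section{Related Work}

Constructive control goes back to \citet{BTT} and destructive control to \citet{HHR}. \citet{BCFNT} study control in which voters are added in bundles. Our model is that of \citet{FL}, which is the closest work on elections.

The closest algorithmic work is by \citet{MP}. They solve a large family of problems in which $k$ of $m$ facilities are chosen, in the plane or in a planar graph, in time $m^{O(\sqrt k)}n^{O(1)}$. When $k$ is proportional to $m$ this is $2^{O(\sqrt m\log m)}n^{O(1)}$. We take from them the idea of guessing a separator of the solution's Voronoi diagram, and the view of that diagram as part of a dual graph. Our algorithm removes the logarithm and does not need planarity. A similar logarithm was removed for Euclidean TSP by \citet{BBKK}, using a packing property of Euclidean space.

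Our separator arguments adapt the levels of \citet{LT} and \citet{Mil}, the vertex costs of \citet{Dji}, and the tree--cotree decomposition of \citet{Epp}. We cut apices and vortices in the spirit of \citet{AG}. The final count in Lemma~\ref{lem:few} is a sampling argument in the style of \citet{CS}, and Lemma~\ref{lem:approx} follows the approximation method of \citet{AW} and \citet{HP}. The bound on the VC-dimension of balls in minor-free graphs is due to \citet{CEV}.

On the hardness side, \citet{Bar} showed that quadratic Boolean optimization is hard on planar graphs, and crossing two wires with three exclusive-or gates is a classical device \citep{McC}. Our three-dimensional instance is related to the unit-ball constructions of \citet{BD} and \citet{BK}.

\section{Preliminaries}

An election has a set $C$ of candidates and a list $V$ of voters, each of whom ranks the candidates. Under plurality, a candidate's score is the number of participating voters who rank it first, and all candidates of maximum score win. When $C=\{p,r\}$, the \emph{margin} is the score of $p$ minus the score of $r$.

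Voter $v$ has a location $x_v$ in a metric space and a distance-bound $d_v$, and \emph{reaches} the places within distance $d_v$ of $x_v$. A voter participates if and only if they reach an open place. All numbers in the input are rational, and logarithms are to base two.

\subsection{Electoral Control}

\prob{Constructive (Destructive) Polling Place Control \citep{FL}}
{An election $(C,V)$ with locations and distance-bounds, a set $L$ of $m$ places, a candidate, and an integer $k$.}
{Is there a set $S\subseteq L$ with $|S|\ge k$ such that the candidate is (is not) a winner when exactly the places in $S$ are open?}

We write \emph{control} when a statement applies to both versions. ETH asserts that, for some $\delta>0$, 3-SAT with $t$ variables cannot be solved in time $O(2^{\delta t})$. By \citet{IPZ}, it rules out time $2^{o(|\varphi|)}$ for 3-SAT, where $|\varphi|$ counts variables and clauses, and time $2^{o(t)}$ for Independent Set on $t$ vertices.

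\subsection{Road Networks}

A \emph{network} $N$ is a connected undirected graph with positive edge lengths and shortest-path metric $d$. Voters and places are located at nodes, and $\nu\ge2$ denotes the number of nodes.

Number the places. For a node $x$, order them by distance from $x$, breaking ties by number, and write $\prec_x$ for this order. The triangle inequality gives
\begin{equation}\label{eq:star}
\text{if $y$ is on a shortest path from $x$ to $u$ and $q\prec_y u$, then $q\prec_x u$.}
\end{equation}
For nonempty $Y\subseteq L$, let $\sigma_Y(x)$ be the first place of $Y$ in $\prec_x$. By~\eqref{eq:star}, the set $\sigma_Y^{-1}(u)$ contains all shortest paths from its nodes to $u$. Contracting each of these sets gives a simple graph $G(Y)$ on $Y$, the \emph{Delaunay graph}, which is a minor of $N$. The graph $G(\emptyset)$ is empty.

A \emph{range} is the union of an initial segment of $\prec_x$ and an initial segment of $\prec_y$, where $xy$ is an edge of $N$. Either segment may be empty. The places that a voter reaches form a range.

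\begin{lemma}\label{lem:range}
Let $Y\subseteq L$.
\begin{enumerate}
\item For every range $H$, the set $H\cap Y$ is empty or connected in $G(Y)$.
\item For every edge $uv$ of $G(Y)$ there is a range $H$ disjoint from $Y$ such that $H\cup\{u\}$, $H\cup\{v\}$ and $H\cup\{u,v\}$ are ranges.
\item If $N$ has no $K_h$ minor, the ranges have VC-dimension less than $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $u\in Y$ and $u\ne\sigma_Y(x)$. Walk from $u$ to $x$ along a shortest path, and let $y$ be the first node with $q=\sigma_Y(y)\ne u$. Then $q$ is a neighbor of $u$, and $q\prec_xu$ by~\eqref{eq:star}. So an initial segment of $\prec_x$ that meets $Y$ does so in a connected set containing $\sigma_Y(x)$. For an edge $xy$, the places $\sigma_Y(x)$ and $\sigma_Y(y)$ are equal or adjacent, which proves the first claim.

For the second, take an edge $xy$ with $\sigma_Y(x)=u$ and $\sigma_Y(y)=v$, and let $H=\{q:q\prec_xu\text{ or }q\prec_yv\}$. For the third, if $Y$ is shattered then $G(Y)$ is complete by the first claim.
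\end{proof}

Thus $uv$ is an edge of $G(Y)$ exactly when some range meets $Y$ in $\{u,v\}$. In particular, an edge survives when other places are removed from $Y$.

We use three standard facts about a set system of VC-dimension at most a constant $b$ on $m$ elements \citep[Chapter~10]{Mat}. It has $O(m^b)$ sets. Its dual has VC-dimension less than $2^{b+1}$. Finally, for $\varepsilon\le1/2$ and any distribution on the elements, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ independent samples form an \emph{$\varepsilon$-net} with probability at least $7/8$, meaning that they meet every set of measure at least $\varepsilon$ \citep{HW}. We also use that $K_h$-minor-free graphs have average degree bounded in terms of $h$ \citep{Mad}.

\section{The Two-Party System}

Voters who reach at most two places can express any quadratic polynomial without a constant term. Let $z_u\in\{0,1\}$ indicate whether place $u$ is open.

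\begin{lemma}\label{lem:poly}
Fix a common distance-bound. Let $\Gamma$ be a graph on $L$ such that, for each vertex and each edge of $\Gamma$, there is a location from which a voter reaches exactly that vertex or the two ends of that edge. Let
\[
\Pi=\sum_{u\in L}\alpha_uz_u+\sum_{uv\in\Gamma}\alpha_{uv}z_uz_v
\]
have integer coefficients. Then we can put $O(\sum|\alpha_u|+\sum|\alpha_{uv}|)$ voters at these locations so that the margin is always $-\Pi$.
\end{lemma}

\begin{proof}
Since $z_uz_v=z_u+z_v-(z_u\vee z_v)$, we can write $-\Pi$ as an integer combination of the terms $z_u$ and $z_u\vee z_v$. For a term with coefficient $w$, put $|w|$ voters at its location. They support $p$ if $w>0$ and $r$ otherwise.
\end{proof}

\begin{theorem}\label{thm:hard}
Control for plurality with two candidates is \np-complete in the Euclidean plane and on planar networks. This holds even when all voters have the same distance-bound, each voter reaches at most two places, each place is reached by $O(1)$ voters, and $k=1$. Under ETH, these instances cannot be solved in time $2^{o(\sqrt m)}n^{O(1)}$.
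\end{theorem}

\begin{proof}
The set of open places is a certificate, so the problem is in \np. Given a 3-CNF formula $\varphi$, we build a nonnegative quadratic polynomial on a grid that has a nonzero Boolean root exactly when $\varphi$ is satisfiable. We use the penalties
\begin{align*}
\mathrm{XOR}(x,y,z,t)&=(x+y-z-2t)^2,\\
\mathrm{OR}(x,y,z,t)&=(x+y-z-t)^2+t(1-z).
\end{align*}
Both are nonnegative on Boolean inputs and have no constant term. They vanish exactly when $t=xy$ and $z=x\oplus y$ or $z=x\vee y$, respectively.

Form an array of tiles. It has a row for each clause of $\varphi$ and a row for each additional clause $x_i\vee\neg x_i$. Its columns are labeled $x_1,\neg x_1,x_2,\neg x_2,\ldots$, followed by one last column. Each tile has its own variables $a,b,a',b',s,t_1,t_2,t_3$. Let $\Pi$ be the sum of the following penalties.
\begin{itemize}
\item Every tile has $\mathrm{XOR}(a,b,s,t_1)+\mathrm{XOR}(s,a,b',t_2)$, which forces $b'=b$.
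\item If the column's literal is in the row's clause, the tile has $\mathrm{OR}(s,b,a',t_3)$, which forces $a'=a\vee b$. Every other tile has $\mathrm{XOR}(s,b,a',t_3)$, which forces $a'=a$.
\item Squared differences equate the $a'$ of a tile with the $a$ of the tile to its right, and its $b'$ with the $b$ of the tile below.
\item Tiles in the first column have the penalty $a$, and tiles in the last column have $(a-b)^2$.
\item The tile in row $x_i\vee\neg x_i$ and column $\neg x_i$ has the penalty $ab$.
\end{itemize}

At a root of $\Pi$, each column carries one value, and these values determine all variables. Each row computes the disjunction of its literals, which must equal the value of the last column. If that value is $0$, the additional rows force all columns, and hence all variables, to be $0$. If it is $1$, exactly one of $x_i$ and $\neg x_i$ is true for each $i$, and all clauses are satisfied. Conversely, every satisfying assignment gives a root of the second kind.

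We now move $\Pi$ to the integer grid. Draw a tile as a square with $s$ at the center and $a,b,a',b'$ at the midpoints of the left, top, right and bottom sides. Draw the triangles $abs$, $asb'$ and $bsa'$, put $t_1,t_2,t_3$ inside them, and join each $t_i$ to the corners of its triangle. This plane drawing has an edge for every product in the tile. Thicken it and overlay a sufficiently fine grid of constant odd side length. We obtain disjoint trees in the grid, one per variable, that are adjacent whenever their variables are. The trees of $a,b,a',b'$ contain the midpoints of their sides. Put copies of this grid side by side, and let $L$ consist of the vertices of all the trees.

Expand $\Pi$ using $z^2=z$. Move each linear term to a fixed representative of its tree, and each product to a grid edge between its two trees. Add $W(z_u-z_v)^2$ for every tree edge $uv$, where the integer constant $W$ exceeds the total absolute coefficient of the products involving any one variable. Call the result $\Pi'$. If $j$ trees are not constant, then $\Pi'$ is at least $j$ plus the value of $\Pi$ at the representatives. Hence $\Pi'\ge0$, and its roots correspond to those of $\Pi$.

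With distance-bound $0.6$, a voter at a place reaches only that place, and a voter midway between adjacent places reaches only those two. The same is true in the planar network formed by the subdivided grid. Lemma~\ref{lem:poly} gives an election with margin $-\Pi'$, in which $p$ wins with a nonempty set of places if and only if $\varphi$ is satisfiable.

For the destructive case, add one voter for $p$ at a place $u$ that carries the value of the last column. The margin becomes $z_u-\Pi'$. So $r$ fails to win exactly when $\Pi'=0$ and $z_u=1$.

There are $O(|\varphi|^2)$ places, each reached by $O(1)$ voters. An algorithm with the stated running time would therefore decide $\varphi$ in time $2^{o(|\varphi|)}$.
\end{proof}

\paragraph{Inapproximability}
Suppose that the chair wants to open as many places as possible while keeping $p$ a winner. In the constructive instance above, the optimum is positive if $\varphi$ is satisfiable and zero otherwise.

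\begin{corollary}
Unless $\p=\np$, this optimum cannot be approximated within any factor in polynomial time, even for two-candidate plurality in the plane with a common distance-bound and at most two reachable places per voter.
\end{corollary}

In three dimensions no crossings are needed, and the reduction uses only linearly many places.

\begin{theorem}\label{thm:space}
Under ETH, control for plurality with two candidates cannot be solved in time $2^{o(m)}n^{O(1)}$ in Euclidean $\mathbb R^3$ or on general networks, even with a common distance-bound and at most two reachable places per voter.
\end{theorem}

\begin{proof}
Suppose that we seek an independent set of size $\kappa$ in a graph on $\{1,\ldots,t\}$ with edge set $E$. Let $\delta=1/(2t^2)$. For $1\le i\le t$ create the places
\[
A_i=(2i\delta,\,0,\,-1+i^2\delta^2),\qquad B_i=(0,\,2i\delta,\,1-i^2\delta^2).
\]
For $0\le i,j\le t$, let $\zeta=(i^2-j^2)\delta^2/2$ and $x_{ij}=(i\delta,j\delta,\zeta)$. Expanding gives
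\begin{align*}
\|x_{ij}-A_l\|^2&=1+2(i-l)^2\delta^2+(\zeta-l^2\delta^2)^2,\\
\|x_{ij}-B_l\|^2&=1+2(j-l)^2\delta^2+(\zeta+l^2\delta^2)^2.
\end{align*}
The last term of each line is at most $\delta^2$. With distance-bound $1+\delta^2/2$, a voter at $x_{ij}$ therefore reaches exactly $A_i$ and $B_j$, where index $0$ stands for no place. Apply Lemma~\ref{lem:poly} to
\[
\Pi=\sum_i(z_{A_i}-z_{B_i})^2+\sum_{ij\in E}z_{A_i}z_{B_j}.
\]
Then $p$ wins exactly when both rows of places encode the same independent set, so we take $k=2\kappa$. For the destructive case, add a distant place with one voter for $p$ and take $k=2\kappa+1$.

For networks, join each voter to the places they reach by edges of length one, use distance-bound one, and connect the components by longer edges.
\end{proof}

\section{Natural Restrictions to the Road Network}

We now show that the lower bound of Theorem~\ref{thm:hard} can be met whenever the network excludes a minor.

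\begin{theorem}\label{thm:alg}
For every fixed $h$, control for plurality with two candidates on $K_h$-minor-free networks can be solved deterministically in time $2^{O(\sqrt m)}n^{O(1)}$ and polynomial space. The distance-bounds may be arbitrary.
\end{theorem}

Until the theorem is proved, $N$ has no $K_h$ minor and hidden constants may depend on $h$. A \emph{split} of $L$ is a pair $(X,Z)$ of disjoint subsets of $L$ such that every component of $G(L\setminus Z)-X$ has at most $|L|/2$ places. It \emph{fits} $S$ if $X\subseteq S\subseteq L\setminus Z$. Once $X$ is opened and $Z$ is closed, Lemma~\ref{lem:range} shows that each voter who does not reach $X$ depends on at most one component. Our goal is a list of $2^{O(\sqrt m)}$ splits such that every nonempty $S$ is fitted by one of them.

\subsection{Few Pairs Can Be Neighbors}

A matching $M$ on $L$ is a \emph{Delaunay matching} if its pairs are edges of $G(\bigcup M)$. Every matching in a graph $G(S)$ is a Delaunay matching. So is any single pair of places. Large Delaunay matchings, however, cannot keep using new pairs.

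\begin{lemma}\label{lem:few}
Let $\kappa\ge2$, and let $M_1,\ldots,M_\tau$ be edge-disjoint Delaunay matchings, each with at least $m/\kappa$ edges. Then $\tau\le\kappa^{O(1)}$.
\end{lemma}

\begin{proof}
We construct a random Delaunay graph that contains a substantial fraction of all these edges at once. Let $\gamma\ge1$ bound the average degree of $K_h$-minor-free graphs, and let $\theta=1/(2\kappa)$.

In the union of the matchings, repeatedly delete places of degree less than $\theta\tau$. A set $E$ of at least $\theta\tau m$ edges remains. Restrict the matchings to $E$, and put $S_a=\bigcup M_a$. A remaining place $u$ has degree $\theta_u\tau$ with $\theta_u\ge\theta$, and lies in exactly $\theta_u\tau$ of the sets $S_a$. For $e\in M_a$, let $H_e$ be the range disjoint from $S_a$ given by Lemma~\ref{lem:range}(2).

For a remaining place $u$, consider the sets
\[
E_{u,q}=\{e\in E:u\in e,\ q\in H_e\},\qquad q\in L.
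\]
By duality they have VC-dimension less than $2^h$. So there is a constant $t$ such that $t$ independent uniform edges at $u$ form a $1/(8\gamma)$-net for them with probability at least $7/8$.

Choose $a_1,\ldots,a_t$ independently and uniformly from $\{1,\ldots,\tau\}$. Form $Y$ by keeping each $u\in S_{a_1}\cap\cdots\cap S_{a_t}$ independently with probability $(\theta/\theta_u)^{t-1}$. Then
\[
\Pr[u\in Y]=\theta^{t-1}\theta_u\ge\theta^t.
\]
Write $\deg_Y$ for the degree in $G(Y)$. Since $\sum_{u\in Y}\deg_Y(u)\le\gamma|Y|$, taking expectations and multiplying by $\tau\theta^{1-t}$ gives
\begin{equation}\label{eq:deg}
\sum_u\theta_u\tau\,\mathbb E[\deg_Y(u)\mid u\in Y]\le\gamma\sum_u\theta_u\tau=2\gamma|E|.
\end{equation}

Say that $Y$ \emph{blocks} $e$ if it meets $H_e$. For $u\in e$, let $b(u,e)$ be the probability of this event given $u\in Y$. Under this condition, the edges at $u$ in $M_{a_1},\ldots,M_{a_t}$ are independent and uniform. None of them is blocked, because $Y\subseteq S_{a_i}$ for every $i$. If they form a net, it follows that $|E_{u,q}|\le\theta_u\tau/(8\gamma)$ for every $q\in Y$.

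If an edge $e$ at $u$ is blocked, Lemma~\ref{lem:range}(1), applied to $H_e\cup\{u\}$, shows that $e\in E_{u,q}$ for some neighbor $q$ of $u$ in $G(Y)$. Together with~\eqref{eq:deg}, this yields
\[
\sum_u\sum_{e\ni u}b(u,e)\le\sum_u\theta_u\tau\left(\frac{\mathbb E[\deg_Y(u)\mid u\in Y]}{8\gamma}+\frac18\right)\le\frac{|E|}2.
\]

Finally, let $Y'$ be an independent copy of $Y$, and let $e=uv\in E$. With probability at least $\theta^{2t}(1-b(u,e)-b(v,e))$, we have $u\in Y$ and $v\in Y'$, and neither set blocks $e$. The range $H_e\cup e$ then meets $Y\cup Y'$ exactly in $e$, so $e$ is an edge of $G(Y\cup Y')$. This graph has at most $\gamma m/2$ edges. Hence $\theta^{2t}|E|/2\le\gamma m/2$, and $\tau\le\gamma(2\kappa)^{2t+1}$.
\end{proof}

We will use this lemma to name a place cheaply from one of its neighbors. We therefore need separators that can be traced from neighbor to neighbor.

\subsection{Cutting a Surface}

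A \emph{map} is a connected multigraph cellularly embedded in a closed surface. In this subsection the Euler genus is at most a constant $g$. We identify edges with their dual edges and add edge sets modulo two. An edge set is \emph{even} if all its degrees are even. We use two standard facts.
\begin{description}
\item[(H)] The cuts of the dual form a subspace of codimension at most $g$ in the space of even edge sets. So among any $g+1$ cycles, some nonempty subfamily sums to a cut of the dual. The same holds with the map and its dual exchanged.
\item[(F)] If $E_1$ is part of a rooted forest and $E_0+E_1$ is even, then $E_1$ lies on the root paths of the odd-degree vertices of $E_0$.
\end{description}
By (H), deleting the edges of a forest leaves the dual connected. Also, an inclusion-minimal nonempty cut of the dual is a union of at most $g+1$ edge-disjoint cycles, since otherwise a proper subfamily of the cycles would form a smaller cut. A \emph{centroid} of a tree with masses is a vertex each of whose branches has at most half of the total mass. Every tree has one.

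\begin{lemma}\label{lem:walks}
Consider a map whose faces all have length three. Give its vertices positive integer costs $c(v)$, and let $R=(\sum_vc(v)^2)^{1/2}$. Give its faces nonnegative masses with total $1$, none exceeding $1/2$. Then there are $O(1)$ walks of total cost $O(R)$, counting vertices with multiplicity, such that deleting their edges from the dual leaves components of mass at most $1/2$.
\end{lemma}

\begin{proof}
Fix a root and a tree of cheapest paths from it. Let $\ell(v)$ be the cost of the path to $v$, including both ends. For a face $f$, let $\ell(f)$ be the least value at its corners. The corners are pairwise adjacent or equal, so each corner $v$ satisfies $\ell(v)-c(v)\le\ell(f)\le\ell(v)$.

For an integer $\rho$, the faces with $\ell(f)\le\rho$ form an empty or connected set in the dual. Call the components of the remaining faces \emph{$\rho$-lakes}. The edges leaving a lake form an empty or minimal cut. They therefore form at most $g+1$ cycles, and their vertices lie in
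\[
U_\rho=\{v:\ell(v)-c(v)\le\rho<\ell(v)\}.
\]
Since $\sum_\rho c(U_\rho)=R^2$, any $\lceil R\rceil$ consecutive integers include one with $c(U_\rho)\le R$.

Let $\rho^*$ be the largest integer for which some lake has mass greater than $1/2$. Choose $\rho_1\le\rho^*<\rho_2$ with $\rho_2-\rho_1\le2\lceil R\rceil$ and $c(U_{\rho_1}),c(U_{\rho_2})\le R$. Our first walks are the cycles around the heavy $\rho_1$-lake $\Lambda$. After that, only edges inside $\Lambda$ need to be deleted.

Let $F$ be the subtree on the vertices with $\ell(v)-c(v)\le\rho_2$. On a root path of $F$, the edges inside $\Lambda$ lie on the subpath where $\ell>\rho_1$. This subpath costs at most $\rho_2-\rho_1+2\max_v c(v)=O(R)$. So it suffices to separate the whole dual using $O(1)$ root paths of $F$ and $O(1)$ further walks of cost $O(R)$.

From now on, lakes are $\rho_2$-lakes. The tree $F$ contains all corners of faces outside the lakes, and no edge of $F$ borders a lake. Delete $F$ from the dual, contract each lake to a vertex, and take a spanning tree $F^*$ of the result. Call an edge \emph{extra} if it is not in $F$, in $F^*$, or inside a lake. Its ends lie in $F$. There are at most $g$ extra edges. Otherwise, by (H), some of their fundamental cycles would sum to a nonempty cut of the dual that avoids both $F^*$ and the insides of the lakes.

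Let $z$ be a centroid of $F^*$. It is a face or a lake, so its mass is at most $1/2$, and the edges leaving it form $O(1)$ edge-disjoint cycles of cost $O(R)$. Give each edge of $F^*$ at $z$ the mass of its branch. Divide each cycle into at most three segments, each of mass at most $1/2$.

For a segment $P$, consider the union of the branches at its edges. The cut around this union is the sum of $P$, some extra edges, and some edges of $F$. By (F), these last edges lie on the root paths of the ends of $P$ and the ends of the extra edges. Thus the cycles around $z$, the extra edges, and $O(1)$ root paths separate $z$ and all these unions from one another.
\end{proof}

Now let $T$ be a loopless map with triangular faces, and let $F$ be a rooted spanning forest of $T$. Call its trees \emph{cells}, and give them positive integer costs. A \emph{junction} is a face whose corners lie in three different cells. Its cost is the largest of their three costs. A \emph{chain} is a sequence of junctions in which consecutive junctions have a cell in common, and its cost is the sum of their costs. Junctions are useful because, in our application, three cells will determine a junction up to $O(1)$ choices.

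\begin{lemma}\label{lem:chains}
Fix $\varepsilon>0$. Let $R^2$ be the sum of the squared costs of the cells, and give the nodes of $T$ nonnegative masses with total $1$. There is a set $\faces$ of faces, consisting of $O(1)$ single faces and $O(1)$ chains of total cost $O(R)$, with the following property. If $Q$ is the set of nodes on the root paths of the corners of these faces, then every component of $T-Q$ has mass at most $\varepsilon$.
\end{lemma}

\begin{proof}
It is enough to treat $\varepsilon=1/2$. We can then repeat the construction for each component heavier than $\varepsilon$, ignoring all masses outside it, for $\lceil\log(1/\varepsilon)\rceil$ rounds.

\emph{Passing to the dual.} Move the mass of each node to one of its faces. An edge outside $F$ is a \emph{border edge} if its ends are in different cells, and an \emph{inner edge} otherwise. Delete $F$ from the dual, and then delete a maximal set $E_0$ of inner edges that leaves it connected. Call the result $D$. By maximality, every inner edge of $D$ is a bridge. Applying (H) to fundamental cycles gives $|E_0|\le g$. Put a face at each edge of $E_0$ into $\faces$.

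It now suffices to extend $\faces$ so that every component $K$ of $D-\faces$ has mass at most $1/2$. Indeed, in the full dual, each edge leaving $K$ belongs to $F$ or to a face of $\faces$. By (F), the ends of all these edges lie in $Q$. So all faces at a node outside $Q$ belong to one component $K$. Adjacent nodes share a face, so the same holds for each component of $T-Q$.

\emph{Reducing to one border component.} Each face has zero, two or three border edges, and it has three exactly when it is a junction. Consider the components of the spanning subgraph of $D$ formed by the border edges. Contracting them turns $D$ into a tree. Let $J$ be a centroid component, and move the mass of each branch to the face of $J$ where it is attached. It suffices to separate $J$ with these masses, since a branch at a deleted face has mass at most $1/2$.

If $J$ has no junction, it is a single face or a cycle, and deleting at most two faces is enough. Otherwise $J$ is a subdivision of a cubic multigraph whose vertices are junctions. Call its subdivided edges \emph{arcs}. All edges of an arc join the same two cells, so the ends of an arc are different junctions.

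For each cell, the edges of $J$ with an end in that cell form disjoint cycles of the dual. There are at most $g+1$ of them. Otherwise, by (H), a nonempty proper subfamily would form a cut of $T$. But the cell is connected, and the corners of faces of $J$ outside the cell also induce a connected subgraph of $T$. All edges of these cycles run between those two sets, so a cut made of such edges contains all of them or none.

These cycles, over all cells, are the facial walks of the embedding that $J$ inherits. Fill them with disks, which gives Euler genus at most $g$, and let $\Delta$ be the dual of the resulting cubic map. The vertices of $\Delta$ are the cycles, its edges are the arcs, and its faces are the junctions. Give each vertex the cost of its cell. The squared costs sum to at most $(g+1)R^2$.

\emph{Paying for the third cell.} In each junction choose a corner of largest cost, its \emph{top}. An edge $e$ of $\Delta$ is \emph{good} if one of its two junctions has its top at an end of $e$. Fix such a junction $f(e)$. Each junction has at most one edge that is not good. Deleting those edges from $\Delta$ therefore gives a map $\Delta'$ whose faces are triangles and quadrilaterals.

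For each good arc $e$, remove from $J$ the edge of that arc at $f(e)$. The resulting components, called \emph{blocks}, correspond to the faces of $\Delta'$. Contracting the blocks in $J$ gives the dual of $\Delta'$, and we give each face the mass of its block. A block lies within at most five arcs. If its mass exceeds $1/2$, we finish by deleting the ends of those arcs and a weighted median face of each.

Otherwise, divide each quadrilateral by a diagonal between its two tops, put all its mass in one of the two triangles, and apply Lemma~\ref{lem:walks}. Whenever a walk uses a diagonal, replace it by the other two sides of the massless triangle. This preserves the bound on the masses of components. It at most doubles the cost, since the added corner costs no more than either top.

The walks now use only good edges. Put $f(e)$ into $\faces$ for each of their edges $e$. Deleting $f(e)$ from $J$ removes the corresponding edge between blocks, so every component of $J-\faces$ has mass at most $1/2$. Along each walk the junctions $f(e)$ form a chain, and the cost of $f(e)$ is the cost of an end of $e$. The total cost is therefore $O(R)$.
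\end{proof}

\subsection{Cutting the Network}

We use the structure theorem of \citet{RS03}, in its polynomial-time form \citep{DHK,GKR}. The \emph{torso} of a bag in a tree decomposition is the graph induced by that bag, with its intersection with each neighboring bag made a clique. For every $h$ there is a constant $g$ such that every $K_h$-minor-free graph has a tree decomposition whose torsos are \emph{almost embeddable} in the following sense. After deleting at most $g$ \emph{apices}, the torso is the union of a graph $T_0$, embedded in a surface of Euler genus at most $g$, and at most $g$ disjoint graphs called \emph{vortices}. The vortices are assigned disjoint disks whose interiors avoid $T_0$. Each disk meets $T_0$ only in its \emph{boundary nodes} $x_1,\ldots,x_t$, listed in cyclic order, and these are exactly the nodes that its vortex shares with $T_0$. The vortex has a path decomposition $\beta_1,\ldots,\beta_t$ of width at most $g$ with $x_j\in\beta_j$.

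Conversely, subgraphs of clique-sums of such graphs exclude a complete minor whose size depends only on $g$ \citep{JW}.

Suppose that each place $u$ ranks the other places, and let $\mathrm{rank}_u(v)$ be the position of $v$. Costs $c$ on $S$ \emph{pay for} a graph on $S$ if
\[
\log\mathrm{rank}_u(v)\le c(u)+c(v)\quad\text{whenever $u$ and $v$ are adjacent.}
\]

\begin{lemma}\label{lem:split}
Given $N$ and $L$ with $m\ge2$, we can compute in polynomial time a network $N^+$ that contains the nodes of $N$ and has no $K_{h^+}$ minor, where $h^+$ depends only on $h$, such that the following holds. Let $S\subseteq L$ be nonempty, let $c$ assign positive integer costs to $S$, and let $R=(\sum_{u\in S}c(u)^2)^{1/2}+\log\nu$. Then some split $(X,Z)$ fits $S$ and has these properties.
\begin{enumerate}
\item $|X|=O(R)$, and $Z$ is a union of $O(R)$ ranges of $N$ or $N^+$.
\item If $c$ pays for the Delaunay graph of $S$ in $N^+$, then a fixed polynomial-time algorithm recovers $(X,Z)$ from $N$, $L$, the rankings, and a string of $O(R)$ bits.
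\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The network $N^+$.} Take a bag $B$ of the decomposition such that every component of $N-B$ has at most $m/2$ places. Let $A$ be its set of apices. Make each vortex bag a clique. Add to $T_0$ a cycle along the boundary of each disk, using dummy boundary nodes if there are fewer than three. Add paths outside the disks until the embedding is cellular. Then put a new node in each face and join it to all corners. This gives a loopless triangulated map $T$ of polynomial size. Call the new nodes inside the disks \emph{hubs}. Let $B^+$ consist of the vortex nodes and the nodes of $T$ other than hubs.

To form $N^+$, delete from $N$ the edges at $A$, and add all missing nodes and edges of $T$ and the vortices, except for the hubs. Join any component that avoids $B^+$ to $B^+$ by one edge. Make each new edge longer than all edges of $N$ together, so that no distance between nodes of $N$ decreases. By the converse above, $N^+$ has no $K_{h^+}$ minor for a constant $h^+$. Every component of $N^+-B^+$ has at most $m/2$ places, and its neighbors form a clique of fewer than $h^+$ nodes. We write $\sigma^+$ for nearest places in $N^+$.

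\emph{Hints.} A \emph{hint} is a pair $(x,\sigma_S(x))$ with $x\in A$, or a pair $(x,\sigma_S^+(x))$ with $x\in B^+$. Given a collection of hints $(x,u)$, let $X$ contain the named places $u$. Let $Z$ contain every place that precedes $u$ at $x$ in the corresponding network. Then $X\subseteq S\subseteq Y$, where $Y=L\setminus Z$. We always give hints at all nodes of $A$.

Call $y\in B^+$ \emph{settled} if $\sigma^+_Y(y)\in X$. By~\eqref{eq:star}, a hint $(x,u)$ with $x\in B^+$ settles all nodes of $B^+$ on a shortest path from $x$ to $u$ in $N^+$.

Suppose that $uv$ is an edge of $G(Y)-X$. Take an edge $xy$ of $N$ with $\sigma_Y(x)=u$ and $\sigma_Y(y)=v$, and shortest paths in $N$ from $x$ to $u$ and from $y$ to $v$. On these paths $\sigma_Y$ is $u$ or $v$, so they avoid $A$ and survive in $N^+$. Other distances can only grow, so $\sigma_Y^+=\sigma_Y$ on them. Thus $u$ and $v$ are joined in $N^+$ without using a settled node. To obtain a split, it suffices to settle a set whose removal from $N^+$ leaves at most $m/2$ places in each component.

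\emph{Cells.} Fix a shortest-path tree in $N^+$ for each place $u$, and let $P(x,u)$ be its path from $x$ to $u$. Define a rooted spanning forest of $T$ as follows. Hubs are roots, and the parent of a boundary node is its hub. For any other node $x$, its parent is the next node of $B^+$ on $P(x,\sigma^+_S(x))$. If there is none, $x$ is a root. In this last case of the definition, a parent is adjacent to $x$ because components of $N^+-B^+$ attach to cliques. The edge belongs to $T$ because $x$ is not a vortex node.

By~\eqref{eq:star}, the root path of a node $x$ other than a hub consists of nodes of $P(x,\sigma^+_S(x))$, possibly followed by a hub. Call a cell \emph{wild} if its root is a hub, and \emph{tame} otherwise. A root path has at most one boundary node, and none if its cell is tame.

All nodes of a tame cell have the same nearest place $u\in S$, its \emph{owner}. The root is $u$ itself or a neighbor of the component of $N^+-B^+$ containing $u$. So an owner has fewer than $h^+$ possible roots, which are known without knowing $S$. Give a tame cell the cost of its owner, and a wild cell the cost $\lceil\log\nu\rceil$. The squared costs sum to $O(R^2)$.

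\emph{The split.} For $y\in B^+$, let $\pi(y)=y$ if $y$ is in $T$. Otherwise let $\pi(y)$ be a boundary node $x_j$ with $y\in\beta_j$. A place $u\in B^+$ puts unit mass on $\pi(u)$. Any other place puts unit mass on $\pi(y)$ for each neighbor $y$ of its component in $N^+-B^+$. The total mass is at most $h^+m$. Lemma~\ref{lem:chains}, with $\varepsilon=1/(2h^+)$, gives $\faces$ and $Q$ such that every component of $T-Q$ has mass at most $m/2$.

Give hints at all corners of faces in $\faces$ other than hubs, and at all nodes of $\beta_j$ for every boundary node $x_j\in Q$. They settle the set $Q^+$ consisting of $Q\cap B^+$ and those bags. Each face accounts for $O(1)$ hints, so there are $O(R)$ hints. This proves the first property.

Let $K$ be a component of $N^+-Q^+$. If it avoids $B^+$, it has at most $m/2$ places. Otherwise $K\cap B^+$ is connected, again because the outside components attach to cliques. For a vortex node $y\in K$, the nodes $x_j$ with $y\in\beta_j$ form a path of $T-Q$ containing $\pi(y)$. Nodes joined by a vortex edge share a bag. Hence $\pi(K\cap B^+)$ lies in one component of $T-Q$. Every place of $K$ has put mass on that component, so $K$ has at most $m/2$ places. Thus $(X,Z)$ is a split.

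\emph{The encoding.} Write out in full the hints at $A$ and the hints arising from the single faces, from the first junction of each chain, and from each junction with a wild cell. Each hint takes $O(\log\nu)$ bits. A junction with a wild cell costs at least $\log\nu$, so this takes $O(R)$ bits in total.

Every other junction has three tame cells and gives only its three corner hints. One owner $u$ was named at a corner of the preceding junction and takes $O(1)$ bits. Each other owner equals $u$ or is adjacent to $u$ in the Delaunay graph of $S$ in $N^+$. We write its rank in a self-delimiting binary code, whose length is at most a constant times the cost of the junction. The three roots take $O(1)$ bits.

It remains to identify the face from its three distinct owner--root pairs $(u_i,r_i)$. Let $W_i$ be the set of nodes $x$ of $T$, other than hubs, such that $\sigma^+_{\{u_1,u_2,u_3\}}(x)=u_i$, the path $P(x,u_i)$ has no vortex node, and its last node in $B^+$ is $r_i$. These three sets are disjoint, are connected in $T$, and can be computed without knowing $S$. Our junction has a corner in each. If $t$ faces have this property, then adding a node inside each and contracting the $W_i$ embeds $K_{3,t}$ in the surface. Euler's formula gives $t\le2g+2$, so $O(1)$ more bits identify the face. Summing along the chains gives $O(R)$ bits.
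\end{proof}

\subsection{Computing the Rankings}

To turn Lemma~\ref{lem:few} into rankings, we must find large Delaunay matchings. This uses only the first property in Lemma~\ref{lem:split}, which does not involve rankings. In this subsection, \emph{quasi-polynomial time} means $2^{(\log\nu)^{O(1)}}n^{O(1)}$.

\begin{lemma}\label{lem:approx}
Given a set of allowed pairs, we can find a Delaunay matching of allowed pairs with at least half the maximum size in quasi-polynomial time and polynomial space.
\end{lemma}

\begin{proof}
We may assume that $\nu$ exceeds a suitable constant. An \emph{item} is an allowed pair together with a range containing it. There are polynomially many items. A \emph{packing} is a set of items in which no item's range meets another item's pair. By Lemma~\ref{lem:range}, the pairs of a packing form a Delaunay matching, and every Delaunay matching of allowed pairs arises in this way.

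Let $q=\lceil\log^4\nu\rceil$. A recursive call receives $L'\subseteq L$ and some items whose pairs lie in $L'$. It tries all packings of at most $q$ items. If $|L'|\ge2$, it also computes $N^+$ for $L'$ and tries every split $(X,Z)$ of $L'$ in which $|X|\le q$ and $Z$ is a union of at most $q$ ranges of $N$ or $N^+$, restricted to $L'$. For each component of $G(L'\setminus Z)-X$, it recurses on the items whose pair is in that component and whose range avoids $X$. Such a range meets no other component, so the union of the answers is a packing. The call returns the largest packing found. The depth is $O(\log\nu)$, and each call makes $\nu^{O(q)}$ further calls.

Suppose that a largest packing in a call has $s>q$ items, and let $S$ be the set of their $2s$ places. Take a nonempty $1/q$-net $S_0\subseteq S$ of size $O(q\log q)$ for the ranges of both networks, under the uniform distribution on $S$. Apply Lemma~\ref{lem:split} to $S_0$ with unit costs. Here $R=O(\sqrt{q\log q})$, so the resulting split is among those tried.

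Each range forming $Z$ avoids $S_0$, and therefore has at most $2s/q$ places of $S$. Hence
\[
|(X\cup Z)\cap S|=O(Rs/q)=o(s/\log\nu).
\]
If an item of the packing has its pair outside $X\cup Z$, then its range avoids $X$, because $X\subseteq S$. Its pair thus lies in one component, and the item is passed to a recursive call. Each level loses a fraction $o(1/\log\nu)$ of the optimum, so the total loss is less than one half.
\end{proof}

\begin{lemma}\label{lem:rank}
In quasi-polynomial time and polynomial space we can compute rankings such that every $S\subseteq L$ has positive integer costs that pay for $G(S)$ and satisfy $\sum_{u\in S}c(u)^2=O(m)$.
\end{lemma}

\begin{proof}
Let $I=\lceil\log m\rceil+2$. For each $i=1,\ldots,I$, build a graph $G_i$ on $L$, starting with no edges. Run Lemma~\ref{lem:approx} with the pairs outside $G_i$ allowed. If the answer has at least $m/2^i$ edges, add them and repeat. By Lemma~\ref{lem:few}, at most $2^{O(i)}$ matchings are added, so $G_i$ has maximum degree $2^{O(i)}$. At the end, every Delaunay matching with no edge in $G_i$ has fewer than $2m/2^i$ edges.

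Place $u$ ranks its neighbors in $G_1$ first, then its remaining neighbors in $G_2$, and so on. Thus $uv\in G_i$ implies $\log\mathrm{rank}_u(v)\le bi$ for a positive integer constant $b$.

Given $S$, let $U_i$ be the set of ends of a maximal matching among the edges of $G(S)$ outside $G_i$. Then $|U_i|<4m/2^i$, and in particular $U_I$ is empty. Let $j(u)$ be the largest $i$ with $u\in U_i$, or $0$ if there is none. Put $c(u)=b(j(u)+1)$. Then
\[
\sum_{u\in S}c(u)^2\le b^2\Bigl(m+\sum_{i\ge1}(i+1)^2\frac{4m}{2^i}\Bigr)=O(m).
\]
For an edge $uv$ of $G(S)$, let $i=1+\max\{j(u),j(v)\}\le I$. Neither end is in $U_i$, so $uv\in G_i$ by maximality. Hence $\log\mathrm{rank}_u(v)\le bi\le c(u)+c(v)$.
\end{proof}

\subsection{The Algorithm and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Assume that $m\ge2$. We first shrink the network. There are $m^{O(1)}$ distinct ranges, by Lemma~\ref{lem:range}(3). Give all voters who reach the same set of places the location and distance-bound of one of them. Regard the remaining locations and the places as terminals. By \citet{KNZ}, a network with $t$ terminals has a reweighted minor on $O(t^4)$ nodes that preserves all distances between terminals, and it can be found in polynomial time. So we may assume that $\nu=m^{O(1)}$.

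A recursive call receives $L'\subseteq L$ and a list of voters. It returns all pairs $(|S|,\text{margin})$ attained by sets $S\subseteq L'$ with those voters. The network stays the same throughout. If $|L'|\le1$, the call tries all sets.

Otherwise it records the pair for $S=\emptyset$ and computes $N^+$ for $L'$. It applies Lemma~\ref{lem:rank} to $N^+$ and $L'$, with $h^+$ in place of $h$. It then runs the decoder of Lemma~\ref{lem:split} on all strings of length $O(\sqrt{|L'|}+\log\nu)$ and keeps the outputs that are splits, which can be checked in polynomial time. By the two lemmas, every nonempty $S\subseteq L'$ is fitted by one of these splits.

Fix such a split $(X,Z)$. Voters who reach $X$ participate for every set that it fits. Every other voter reaches places in at most one component of $G(L'\setminus Z)-X$, by Lemma~\ref{lem:range}(1). We recurse on each component with its voters. We then form all sums of one answer per component, and add $|X|$ and the margin of the voters who reach $X$. There are only polynomially many possible pairs, so this takes polynomial time when done one component at a time. The result is exactly the set of pairs attained by sets that the split fits. The union over all splits is therefore correct, and the answer of the first call decides both kinds of control.

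At depth $j$ we have $|L'|\le m/2^j$. The total number of calls and decoded strings is at most
\[
\prod_{j=0}^{\lceil\log m\rceil}2^{O(\sqrt{m/2^j}+\log m)}=2^{O(\sqrt m)}.
\]
Each takes time $2^{(\log m)^{O(1)}}n^{O(1)}$, apart from recursion. Processing the strings one at a time uses polynomial space.
\end{proof}

The Euclidean plane reduces to planar networks, as in \citet{MP}.

\begin{corollary}\label{cor:plane}
The bounds of Theorem~\ref{thm:alg} hold in the Euclidean plane.
\end{corollary}

\begin{proof}
Draw the segments between all pairs of input points and put a node at each crossing. This planar graph has polynomial size and preserves the distances between input points. By comparing squared distances, we can compute a rational $\eta>0$ of polynomial length such that every place that a voter $v$ does not reach is farther away than $d_v+\eta$. Round the edge lengths up to rationals with total error at most $\eta$, and add $\eta$ to every distance-bound. Each voter reaches the same places as before.
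\end{proof}

We can now classify minor-closed classes. The first case extends the algorithm for the line of \citet{FL} by a standard dynamic program.

\begin{theorem}\label{thm:class}
Let $\mathcal G$ be a minor-closed class of graphs. Consider control for plurality with two candidates on networks whose graph is in $\mathcal G$.
\begin{enumerate}
\item If $\mathcal G$ omits a planar graph, the problem is in \p.
\item If $\mathcal G$ contains all planar graphs but not all graphs, the problem is \np-complete and solvable in time $2^{O(\sqrt m)}n^{O(1)}$. Under ETH it is not solvable in time $2^{o(\sqrt m)}n^{O(1)}$.
\item If $\mathcal G$ contains all graphs, the problem is solvable in time $2^mn^{O(1)}$. Under ETH it is not solvable in time $2^{o(m)}n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The second case follows from Theorems~\ref{thm:hard} and~\ref{thm:alg}. The third follows from exhaustive search and Theorem~\ref{thm:space}.

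In the first case, $\mathcal G$ has bounded treewidth \citep{RS86}. Check $S=\emptyset$ separately, and fix a shortest-path tree for each place. Consider labelings $\lambda$ of the nodes by places that satisfy two conditions for each ordered pair of adjacent nodes $x,y$. First, $\lambda(x)\preceq_x\lambda(y)$. Second, if $y$ follows $x$ on the tree path to $\lambda(x)$, then $\lambda(y)=\lambda(x)$.

Every $\sigma_S$ is such a labeling. Conversely, given $\lambda$, let $S=\{u:\lambda(u)=u\}$. By the second condition, all labels belong to $S$. For $u\in S$, induction along the tree of $u$, using the first condition and~\eqref{eq:star}, gives $\lambda(x)\preceq_xu$ for all $x$. So $\lambda=\sigma_S$.

The conditions concern single edges, while $|S|$ and the margin are sums of terms that each depend on one label. Dynamic programming over a tree decomposition, storing the labels of a bag and the attainable partial sums, thus takes polynomial time.
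\end{proof}

\section{Multi-Party System}

The splits do not depend on the votes, so the algorithm extends beyond two candidates.

\begin{theorem}\label{thm:multi}
On $K_h$-minor-free networks with $h$ fixed, and in the Euclidean plane, the following can be solved in time $2^{O(\sqrt m)}n^{O(1)}$ and polynomial space.
\begin{enumerate}
\item Control with a fixed number of candidates, under any anonymous election system whose winners can be computed in polynomial time.
\item Destructive control under plurality with any number of candidates.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, replace the margin in the proof of Theorem~\ref{thm:alg} by the vector counting the participating voters with each preference order. These vectors add over disjoint lists of voters, take polynomially many values, and determine the winners. For the second, a candidate fails to win exactly when some rival has a higher score. Run the two-candidate algorithm once for each rival, keeping only the voters who rank one of the two first.
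\end{proof}

\section{Discussion and Future Work}

For two-candidate plurality in the plane, hardness begins as soon as a voter can reach two places. Under ETH, that case already has the worst possible exponent, up to a constant factor, among all instances with a fixed number of candidates on networks that exclude a fixed minor.

Our algorithm has large constants, which come from Lemma~\ref{lem:few} and from the structure theorem, and we do not claim that it is practical. It would be useful to know the best exponent in Lemma~\ref{lem:few} for planar networks, and whether the structure theorem can be avoided. Another question concerns a chair who may close only a few existing places. The natural parameter is then $m-k$, and we do not know whether time $2^{O(\sqrt{m-k})}n^{O(1)}$ is possible.

\end{document}
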